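# No finite oracle complexity bound for bilevel programs with a convex lower level under random affine perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smoothing methods for bilevel programs with a convex lower level approach weakly stationary points under constraint qualifications that hold for almost every perturbation of smooth data. We show that random affine perturbations do not turn this convergence into a complexity bound. For every $k\ge2$ we construct $C^\infty$ programs with $2k+7$ upper level variables and uniformly bounded derivatives up to order $k$, whose lower level is a linear program on a square. A small independent Gaussian affine function is added to every objective and constraint. Although MPEC-LICQ then holds almost surely, no finite number of local oracle calls suffices, uniformly over these programs, to come within a fixed distance of a weakly stationary point. Nor does any fixed barrier parameter suffice. For a related program of class $C^k$, with high probability no weakly stationary point exists.

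**Keywords:** bilevel program; Tikhonov-regularized interior penalty; smoothed analysis; oracle complexity

**MR Subject Classification:** 90C30; 90C33; 90C60

## §1 Introduction

In a bilevel program a leader chooses $x$, and a follower responds by solving an optimization problem that depends on $x$. We consider

$$(\mathrm{BP})\qquad \min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad y\in S(x),$$

where $S(x)$ is the solution set of $\min_y\{f(x,y):g(x,y)\le0\}$, and $f,g$ are convex in $y$. Under Slater's condition the lower level may be replaced by its KKT system:

$$(\mathrm{KP})\qquad \min_{x,y,u}\ F\quad\text{s.t.}\quad G\le0,\quad \nabla_yf+\nabla_yg^\top u=0,\quad 0\le u\perp -g\ge0 .$$

Du, Xu and Duan [1] avoid the complementarity constraints by using the regularized barrier function of [2],

$$f_\varepsilon=f-\varepsilon\sum_j\ln(-g_j)+\tfrac{\varepsilon r}{2}\|y\|^2 .$$

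They apply sequential quadratic programming to

$$(\mathrm P^\varepsilon)\qquad \min\ F\quad\text{s.t.}\quad G\le0,\quad\nabla_yf_\varepsilon=0,$$

while $\varepsilon\searrow0$. Under boundedness and linear independence assumptions they obtain weakly stationary accumulation points. Recent gap function methods [3] have guarantees of the same asymptotic kind. These results leave open how small $\varepsilon$ must be, and how much work is needed, before the iterates are close to a stationary point.

One might expect an answer for typical problems. The linear independence condition for (KP), called MPEC-LICQ, holds for almost every perturbation of sufficiently smooth data [4]; see also [5]. Smoothed analysis [6] often converts such statements into complexity bounds, and [7] applies it to several methods of continuous optimization.

The known negative results do not exclude this possibility. In [8], approaching a local minimizer of a linear bilevel program is shown to be NP-hard. In [9], zero-respecting algorithms are shown to fail for merely convex lower levels, and [10] exhibits pathological bilevel value functions. The difficulty of approaching stationary points of Lipschitz functions is established in [11]. All these results concern unperturbed worst-case instances. Positive results such as [12] bound a residual at points that solve the lower level approximately, rather than the distance to a stationary point.

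In this paper we give a negative answer. Fix a smoothness order $k\ge2$ and a probability $p\in(0,1)$. We construct a family of $C^\infty$ programs with $x\in\mathbf R^{2k+7}$ and $y\in\mathbf R^2$. Its members share the same $F$ and the same box constraints. The function $f$ is linear in $y$, and its derivatives up to order $k$ are bounded uniformly over the family. Each of $F,f,G_j,g_j$ receives an independent Gaussian affine perturbation of any standard deviation $\sigma\in(0,\sigma_0]$, where $\sigma_0$ depends only on $k,p$. We prove the following.

1. For every $T$ and every randomized algorithm making $T$ local oracle calls, there is a member on which the algorithm comes within a fixed distance of a weakly stationary point with probability at most $p$ (Theorem 4.1). The oracle supplies all derivatives and exact lower level solutions.
2. For every $\varepsilon_0>0$ there is a member for which, with probability at least $1-p$, all KKT points of all $(\mathrm P^\varepsilon)$ with $\varepsilon\ge\varepsilon_0$ are at distance at least $2$ from all weakly stationary points (Theorem 4.2).
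3. For a limiting program of class $C^k$, with probability at least $1-p$ no weakly stationary point exists, and MPEC-LICQ fails at every local minimizer (Theorem 4.3).

Two restrictions matter. Only finitely many derivatives are bounded, as is usual in complexity theory. The perturbations are affine, as in [6], so mixed terms $y^\top Mx$ are not added to $f$.

The construction builds on the self-similar counterexamples to Sard's theorem of Whitney [13] and Kaufman [14]. Those examples make degenerate points exist for a large set of values. We must also remove every other stationary point, since an algorithm could return any of them. The last step hides a narrow path, an idea familiar from lower bounds for local minimization such as [15].

§2 introduces the perturbed problem. §3 constructs the family and locates its weakly stationary points. §4 proves the three results, and §5 concludes.

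## §2 Preliminaries and the perturbed bilevel problem

Throughout, $k\ge2$ and $p\in(0,1)$ are fixed, $d=2k+1$ and $n_1=d+6$. We write $\|\cdot\|$ for the Euclidean norm, $\nabla H$ for the Jacobian of a map $H$, and $\mathbf 1=(1,1)^\top$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $k,p$.

Let $\kappa(t)=(1+e^{1/t-1/(1-t)})^{-1}$ on $(0,1)$, with $\kappa=0$ to the left and $\kappa=1$ to the right. This function is $C^\infty$ and satisfies

$$\min\{\kappa,1-\kappa\}\le\kappa'\le2. \tag{1}$$

We also use the $C^\infty$ functions

$$\beta(t)=\kappa(2-2|t|),\qquad q(\xi)=\tfrac12+\int_0^{\|\xi\|}\kappa(t)\,dt\quad(\xi\in\mathbf R^2).$$

We have $\beta=1$ on $[-\frac12,\frac12]$, $\beta=0$ outside $(-1,1)$, and $|\beta'|\ge\min\{\beta,1-\beta\}$. Moreover $\|\nabla q\|\le1$, and $q(\xi)=\|\xi\|$ for $\|\xi\|\ge1$.

**Definition 2.1** A feasible point $(x,y,u)$ of (KP) is *$\delta$-weakly stationary* if there are $\mu,\eta,\eta^G$ such that

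$$\big\|\nabla F+\nabla g^\top\eta+\nabla G^\top\eta^G+\nabla(\nabla_yf+\nabla_yg^\top u)^\top\mu\big\|\le\delta, \tag{2}$$

where $\nabla$ acts on $(x,y)$, such that $0\le\eta^G\perp G$, and such that for every $j$

$$\eta_j=0\ \text{ if }g_j<0,\qquad \nabla_yg_j^\top\mu=0\ \text{ if }u_j>0,\qquad \eta_j\nabla_yg_j^\top\mu\ge0. \tag{3}$$

For $\delta=0$ the point is *weakly stationary*. This is the notion of [1, Definition 3.1], also known as C-stationarity.

**Definition 2.2** A feasible point of (KP) satisfies *MPEC-LICQ* if the gradients in $(x,y,u)$ of the components of $\nabla_yf+\nabla_yg^\top u$, and of the vanishing $G_j,g_j,u_j$, are linearly independent.

A local minimizer of (KP) that satisfies MPEC-LICQ is strongly stationary, hence weakly stationary [16].

Our programs have the form

$$(\mathrm{BP}_H)\qquad\min\ F(x,y)\quad\text{s.t.}\quad x\in[-30,30]^{n_1},\quad y\in\operatorname*{argmin}_{y'\in[-1,1]^2}\big(\tfrac12\mathbf 1-H(x)\big)^\top y',$$

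where $H:\mathbf R^{n_1}\to[0,2]^2$. The constraint functions are $\pm x_j-30$ and $\pm y_i-1$.

**Definition 2.3** A *perturbation* adds an affine function of $(x,y)$ to each of $F,f,G_j,g_j$. It is a *$\delta$-perturbation* if all coefficients have modulus at most $\delta$. It is a *Gaussian perturbation of level $\sigma$* if they are independent $N(0,\sigma^2)$ variables.

After a perturbation the follower minimizes $(v-H(x))^\top y$, where $v-\frac12\mathbf 1$ is the coefficient of $y$ added to $f$.

**Definition 2.4** A *local algorithm* knows all data except $H$, including the realized perturbation. A call at $x$ returns the germ of $H$ at $x$. The algorithm may use randomization and unlimited computation.

A call therefore determines all derivatives of $f$ at $x$, as well as the solutions of the lower level problem and its barrier problems at $x$.

**Proposition 2.1** (i) For small $\delta$ and every $\delta$-perturbation, the lower level feasible sets for $x\in[-31,31]^{n_1}$ are uniformly bounded and satisfy Slater's condition and LICQ. The perturbed $(\mathrm{BP}_H)$ has a global minimizer if $F,H$ are continuous.

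(ii) If $F,H\in C^\infty$, then under a Gaussian perturbation MPEC-LICQ holds almost surely at all feasible points of (KP).

**Proof** The lower level feasible set is a slightly deformed square containing $0$ in its interior. Its multipliers are uniformly bounded, so the feasible set of (KP) is compact. That set contains a point with $x=0$, which proves (i).

For (ii), fix all coefficients except $v$ and the constant terms of $g,G$. For each choice of active indices, these remaining coefficients translate the smooth map that sends $x,y$ and the nonvanishing $u_j$ to $\nabla_yf+\nabla_yg^\top u$ and the active $g_j,G_j$. By Sard's theorem, $0$ is almost surely a regular value of each of these finitely many maps. This is MPEC-LICQ. ∎

A local minimizer of (BP), together with its lower level multiplier, is a local minimizer of (KP). Our lower bound will therefore also apply to local minimizers.

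Choose a large integer $N$, and set $\lambda=1/(4N)$ and $b=2(4N)^k+1$, so that

$$b\text{ is odd},\qquad b\lambda^k\ge2,\qquad b^2\le N^d. \tag{4}$$

**Definition 2.5** The vector $v$ is *good* if $\operatorname{dist}(b^{j+1}v_i,\mathbf Z)\ge2^{-j}p/128$ for all $j\ge0$ and $i=1,2$.

**Lemma 2.1** For every $\delta>0$ there is $\sigma_0>0$ such that a Gaussian perturbation of level $\sigma\in(0,\sigma_0]$ is a $\delta$-perturbation with good $v$ with probability at least $1-p/2$.

**Proof** Let $Z$ be a centered Gaussian variable, $t\le\frac14$ and $n\ge1$. The density of $|Z|$ on $(n-\frac12-t,n-\frac12+t)$ is at most its minimum on $[n-1,n-\frac34]$. Summing over $n$ gives $\Pr[\operatorname{dist}(\frac12+Z,\mathbf Z)<t]\le8t$.

Since $b$ is odd, this applies to $b^{j+1}v_i$. Hence $v$ fails to be good with probability at most $p/4$, for every $\sigma$. For small $\sigma$, some coefficient exceeds $\delta$ in modulus with probability at most $p/4$. ∎

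## §3 A bilevel program that absorbs the perturbation

We split the upper level variable as

$$x=(\tau,z,\xi,m),\qquad z=(w,\zeta),\qquad w=(w',s),$$

with $\tau,\zeta,s\in\mathbf R$, $w'\in\mathbf R^{d-1}$ and $\xi,m\in\mathbf R^2$.

The leader will be rewarded for making the follower indifferent, which means $H(x)=v$, and then for increasing $\tau$. As $\tau$ increases, this equation carries $w$ into nested cubes selected by the base-$b$ digits of $v$. In the last cube, a term of very small amplitude in $H$ imposes an arbitrary objective on $\xi$. The variables $m$ and $\zeta$ remove the other stationary points.

Put $W=[-3,3]^d$ and

$$\pi(z)=\big(\|w'\|^2+4\kappa(\zeta)-1,\ s\big),\qquad \Phi(a)=(\kappa(a_1),\kappa(a_2)),\qquad P=\Phi\circ\pi .$$

The map $\pi$ has rank two wherever its first component lies in $(-1,3)$. Indeed, at such a point either $w'\ne0$ or $\kappa'(\zeta)>0$. Also, $\pi(z)\in[0,1]^2$ implies $w\in(-2,2)^d$.

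Let $\Gamma=\{a\in\mathbf R^2:ba_1\in\mathbf Z\text{ or }ba_2\in\mathbf Z\}$. By (4) we can choose disjoint cubes $W_\alpha=w_\alpha+\lambda W\subset(-2,2)^d$, indexed by $\alpha\in\{0,\dots,b-1\}^2$. Write $z_\alpha=(w_\alpha,0)$. Fix a smooth $\chi:\mathbf R^d\to[0,1]$ that equals $1$ on $[-2,2]^d$ and is supported in the interior of $W$.

The first lemma deforms $P$ into $b^2$ small copies of itself, keeping all critical values on $\Gamma$.

**Lemma 3.1** There is a smooth family $P_t:\mathbf R^{d+1}\to[0,1]^2$, $t\in\mathbf R$, with the following properties.

(i) $P_t=P$ for $t\le0$, and $P_t=P_1$ for $t\ge1$. Moreover $P_t(z)=P(z)$ for $w$ outside a fixed compact subset of the interior of $W$, and $\partial_\zeta P_t=0$ for $\zeta\notin(0,1)$.

(ii) $P_1(z_\alpha+\lambda z)=(\alpha+P(z))/b$ for $w\in W$. If $w\notin\bigcup_\alpha W_\alpha$, then $P_1(z)\in\Gamma$.

(iii) $\|\nabla_zP_t(z)^\top\mu\|\ge c\operatorname{dist}(P_t(z),\Gamma)\,\|\mu\|$ for all $t,z,\mu$.

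**Proof** Choose a square $U=[-D,D]^2$ containing $\pi(W\times\mathbf R)$, and $e>0$ with $(D+1)e<1/(4b)$. Define

$$\kappa_b(t)=\frac1b\sum_{i=0}^{b-1}\kappa\Big(\frac{t-(i+1/2)/b}{e}\Big),\qquad \Phi_b(a)=(\kappa_b(a_1),\kappa_b(a_2)),$$

$$A_\alpha(a)=\frac{\alpha+\mathbf 1/2}{b}+ea,\qquad K_\alpha=A_\alpha([0,1]^2).$$

The sets $A_\alpha(U)$ are disjoint, and $\Phi_b\circ A_\alpha=(\alpha+\Phi)/b$ on $U$. Outside $\bigcup K_\alpha$, the map $\Phi_b$ takes values in $\Gamma$.

We use four deformations, each parametrized by $t\in[0,1]$. After reparametrization by $\kappa$ they concatenate smoothly.

*Step 1.* Consider $P+t\chi\,(\Phi_b\circ\pi-P)$. If $\pi(z)\notin(0,1)^2$, one component equals $0$ or $1$, so the value lies in $\Gamma$. Otherwise $\chi=1$ nearby, and the map is obtained by applying $\bar\kappa=(1-t)\kappa+t\kappa_b$ to both components of $\pi$.

By (1), $\operatorname{dist}(\kappa_b,\mathbf Z/b)\le\kappa_b'$. Since $\kappa_b=0$ near $0$ and $\kappa_b=1$ near $1$, both $|\kappa-\kappa_b|$ and $\operatorname{dist}(\kappa_b,\mathbf Z/b)$ are at most $C\kappa'$. Hence

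$$\operatorname{dist}(\bar\kappa,\mathbf Z/b)\le t\kappa_b'+2C(1-t)\kappa'=O(\bar\kappa').$$

The least singular value of $\nabla\pi$ is bounded away from zero on $\pi^{-1}([0,1]^2)$. Thus (iii) holds during this step.

In the remaining steps the map is $(1-\chi)P+\chi\,\Phi_b\circ\pi_t$, where $\pi_t=\pi$ for $w$ outside a compact subset of $(-2,2)^d$. To obtain (iii), it suffices to keep $\pi_t$ of rank two on $\pi_t^{-1}(\bigcup K_\alpha)$. A uniform constant then follows by compactness, because only $\zeta\in[0,1]$ matters.

*Step 2.* Choose distinct $s_\alpha\in(0,1)$. For small $h>0$ put

$$A'_\alpha(a)=\big(h^2(a_1+1)-1,\ s_\alpha+ha_2\big).$$

We deform the embeddings $A_\alpha|_U$ into $A'_\alpha|_U$. First shrink their linear parts to $\operatorname{diag}(h^2,h)$, fixing the base points $A_\alpha(-1,0)$. Then translate the base points, without collisions and within $[-1,1]^2$, to $(-1,s_\alpha)$.

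For small $h$ the images of $U$ stay disjoint and inside $(-2,2)^2$. Each image of $[0,1]^2$ stays strictly to the right of its base point. Extend the velocity field of this motion by a cutoff and invert the resulting flow. We obtain diffeomorphisms $\phi_t$, compactly supported in $(-2,2)^2$, with

$$\phi_0=\mathrm{id},\qquad \phi_1\circ A'_\alpha=A_\alpha\ \text{on }U,\qquad \phi_t^{-1}(K_\alpha)\subset(-1,2)\times(-2,2).$$

The maps $\pi_t=\phi_t\circ\pi$ have the required rank.

*Step 3.* Let $\chi_1:\mathbf R^d\to[0,1]$ be smooth, equal to $1$ on $[-1,1]^d$, and supported in $(-2,2)^d$. In $\phi_1\circ\pi$, replace the term $4\kappa(\zeta)$ by

$$E_t=4(1-t\chi_1)\kappa(\zeta)+4t\chi_1h^2\kappa(\zeta/\lambda).$$

If the resulting map takes a value in $K_\alpha$, then

$$\|w'\|^2+E_t\in[h^2,2h^2],\qquad s\in[s_\alpha,s_\alpha+h].$$

In particular $w\in(0,s_\alpha)+hW$, and $\chi_1=1$ nearby. If $w'=0$, then $0<E_t<4h^2$, which forces $\partial_\zeta E_t>0$. So the rank is two. At $t=1$ the map sends $((0,s_\alpha)+hw,\lambda\zeta)$ to

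$$\phi_1(A'_\alpha(\pi(z)))=A_\alpha(\pi(z))\qquad(w\in W).$$

*Step 4.* Precompose with an isotopy of the $w$-space, compactly supported in $(-2,2)^d$, whose final map sends $w_\alpha+\lambda w$ to $(0,s_\alpha)+hw$ for $w\in W$. It is obtained as in Step 2, by shrinking, translating and rescaling disjoint cubes. The rank is preserved, and the final map satisfies (ii). Property (i) holds by construction. ∎

Call a smooth function $\psi:\mathbf R^2\to[2,20]$ *admissible* if it is constant on $\{\|\xi\|\ge5\}$. No bound is imposed on its derivatives. For an integer $J\ge1$, put $\tau_j=1-2^{-j}$ and

$$\mathcal H^J(\tau,z,\xi)=\Phi\Big(\pi(z)+\big(4\chi(w)\kappa(\tau-\psi(\xi)),\,0\big)\Big). \tag{5}$$

For $j=J-1,\dots,0$ define

$$\mathcal H^j(\tau,z,\xi)=P_{2^{j+1}(\tau-\tau_j)}(z)+\frac1b\sum_\alpha(\mathcal H^{j+1}-P)\Big(\tau,\frac{z-z_\alpha}{\lambda},\xi\Big). \tag{6}$$

Finally set $\mathcal H=\mathcal H^0$ and

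$$H_i(x)=\mathcal H_i(\tau,z,\xi)+\kappa(m_i-1),\qquad i=1,2. \tag{7}$$

**Lemma 3.2** There are constants $\Lambda,C_1$, independent of $\psi$ and $J$, with the following properties.

(i) $H$ is smooth, takes values in $[0,2]^2$, and satisfies $\partial_{x_j}H=0$ for $|x_j|\ge21$. If $J$ is sufficiently large in terms of $\|\psi\|_{C^k}$, then $\|H\|_{C^k}\le\Lambda$.

(ii) If $v$ is good, $\mathcal H=v$ and $\tau\le2$, then $|\partial_\tau\mathcal H^\top\mu|\le C_1\|\nabla_z\mathcal H^\top\mu\|$ for every $\mu$.

(iii) If $v$ is good, $\mathcal H=v$ and $\tau\ge2$, then $\tau<21$ and $\zeta<1$. For every $\mu$,

$$(\partial_\tau\mathcal H^\top\mu)(\partial_\zeta\mathcal H^\top\mu)\ge0,\qquad \nabla_\xi\mathcal H^\top\mu=-(\partial_\tau\mathcal H^\top\mu)\nabla\psi,\qquad |\partial_\tau\mathcal H^\top\mu|\le16b^{-J}\|\mu\| .$$

**Proof** By backward induction, $\mathcal H^j-P$ vanishes if $\tau\le\tau_j$ or $w\notin W$. Thus the sum in (6) vanishes for $\tau\le\tau_{j+1}$. For $\tau\ge\tau_{j+1}$, Lemma 3.1(ii) gives

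$$\mathcal H^j=\frac{\alpha+\mathcal H^{j+1}(\tau,(z-z_\alpha)/\lambda,\xi)}b\ \text{ if }w\in W_\alpha,\qquad \mathcal H^j\in\Gamma\ \text{ if }w\notin\bigcup W_\alpha. \tag{8}$$

In particular $\mathcal H^j\in[0,1]^2$.

When (6) is expanded, the terms of depth $j\ge1$ have disjoint supports. For $j<J$ their sum has $C^k$ norm $O(b^{-j}\lambda^{-kj})=O(2^{-j})$. The terms of depth $J$ contribute at most $2^{-J}$ times a constant depending on $\|\psi\|_{C^k}$. The vanishing of $\partial_{x_j}H$ follows from Lemma 3.1(i), (5) and (7). This proves (i).

Suppose $\mathcal H=v$ with $v$ good, and $\tau\ge\tau_j$ with $j\le J$. Since $b^iv\notin\Gamma$ for all $i\ge0$, repeated use of (8) places $w$ in a cube of depth $j$. On this cube,

$$\mathcal H=b^{-j}\big(\text{an integer vector}+\mathcal H^j(\tau,\hat z,\xi)\big),\qquad \hat z=\lambda^{-j}(z-\text{a constant}).$$

If $j<J$ and $\tau\le\tau_{j+1}$, then Lemma 3.1(iii) and goodness give

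$$\|\nabla_z\mathcal H^\top\mu\|\ge c\,b^{-j}\lambda^{-j}2^{-j}\|\mu\|,\qquad |\partial_\tau\mathcal H^\top\mu|\le Cb^{-j}2^j\|\mu\| .$$

Since $\lambda\le\frac14$, this proves (ii) for $0\le\tau\le\tau_J$. For the other $\tau\le2$ we have $\partial_\tau\mathcal H=0$.

For $\tau\ge2$ take $j=J$. The argument of $\Phi$ in (5) then lies in $(0,1)^2$. Hence $\chi=1$ nearby, $\hat\zeta<1$ and $\tau<\psi+1$. Differentiation gives

$$\partial_\tau\mathcal H^\top\mu=\nu\kappa'(\tau-\psi),\qquad \partial_\zeta\mathcal H^\top\mu=\nu\lambda^{-J}\kappa'(\hat\zeta),\qquad \nabla_\xi\mathcal H^\top\mu=-\nu\kappa'(\tau-\psi)\nabla\psi,$$

for a scalar $\nu$ with $|\nu|\le8b^{-J}|\mu_1|$. As $\zeta=\lambda^J\hat\zeta$, (iii) follows. ∎

We next define the upper level objective, which does not depend on $\psi$ or $J$. Put

$$\begin{aligned}
F^-&=\|y\|^2+\|m\|^2+\|w'\|^2+10^{-4}\big[(\zeta-6+8y_1)^2+(s-6+8y_2)^2\big],\\
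F^+&=\|m-3\cdot\mathbf 1\|^2-y_1-y_2+\|w\|^2+(\zeta-2)^2,\\
F^0&=(1-\kappa(\tau+2))F^-+\kappa(\tau+2)F^+,\qquad B=\beta(2\|(m,y)\|).
\end{aligned}$$

Let $L_0\ge1$ bound $\|\nabla F^0\|$ on $[-31,31]^{n_1}\times[-2,2]^2$. Set

$$L_1=4(C_1+1)L_0,\qquad L_2=10^4L_1,\qquad L_3=(L_0+32)L_2,$$

$$F=F^0+L_1(\tau+3)^2+L_2\,q(\xi)-(L_3+L_2\tau)B. \tag{9}$$

From now on $F$ denotes this unperturbed function.

**Lemma 3.3** Let $\delta$ be small, and consider a $\delta$-perturbation with good $v$. At a $\delta$-weakly stationary point no upper level constraint is active, and the following hold for $i=1,2$.

(a) $\nabla_xF=\nabla H^\top\mu+O(\delta)$.

(b) $\mu_i\partial_{y_i}F\le C\delta\|\mu\|$. If $|y_i|<1-C\delta$, then $\partial_{y_i}F=O(\delta)$.

(c) If $|H_i-\frac12|>C\delta$, then $y_i=\operatorname{sign}(H_i-\frac12)+O(\delta)$ and $|\mu_i|\le C\delta\|\mu\|$.

(d) If $B>0$, then $\mathcal H=H=v$ and $\nabla_mH=0$.

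**Proof** Feasible points are within $O(\delta)$ of the original boxes. The active constraints correspond to distinct coordinates, and their gradients are signed coordinate vectors up to $O(\delta)$.

Lower level optimality says $H-v=\nabla_yg^\top u$. Hence $u=O(1)$. If $|H_i-\frac12|>C\delta$, the constraint on $y_i$ of the corresponding sign has a positive multiplier, so (3) gives (c). If $B>0$, then $\|y\|,\|m\|<\frac12$. Thus $u=0$, and (d) follows from (7).

The last term in (2) is $(-\nabla H^\top\mu,0)$. By Lemma 3.2(i), it vanishes in every coordinate corresponding to an active constraint. These components of (2) therefore give $\eta,\eta^G=O(1)$.

If the constraint $\pm x_j\le30$ is active, we obtain $\pm\partial_{x_j}F+\eta_j^G=O(\delta)$. But (9) gives $\pm\partial_{x_j}F\ge c$ there. For the constraint $\tau\le30$ this uses $B=0$, which follows from (d) and Lemma 3.2(iii). So no upper level constraint is active, and (a) holds.

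If no constraint on $y_i$ is active, (2) gives $\partial_{y_i}F=O(\delta)$. Otherwise, for the active constraint $j$,

$$\partial_{y_i}F\pm\eta_j=O(\delta),\qquad \eta_j\big(\pm\mu_i+O(\delta)\|\mu\|\big)\ge0 .$$

Both cases yield (b). ∎

**Theorem 3.1** There is $\delta>0$, depending only on $k,p$, with the following property. For every admissible $\psi$, every $J\ge1$, and every $\delta$-perturbation with good $v$, each $\delta$-weakly stationary point satisfies

$$\|\nabla\psi(\xi)-\nabla q(\xi)\|\le\tfrac1{10},\qquad \|\mu\|\ge b^J .$$

**Proof** If $B>0$, Lemma 3.3 gives $\nabla_{(m,y)}F=O(\delta)$. Consequently $(L_3+L_2\tau)\|\nabla B\|\le L_0+1$, and

$$\min\{B,1-B\}\le\|\nabla B\|\le1/L_2 .$$

Thus the point is either *outer*, meaning $B\le1/L_2$, or *inner*, meaning $B\ge1-1/L_2$. By (9),

$$\partial_\tau F\ge L_1\ \text{ at outer points with }\tau\ge-2,\qquad |\partial_\tau F+L_2|\le\frac{L_2}{100}\ \text{ at inner points}. \tag{10}$$

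We consider four cases.

(1) *$\tau\le-2$.* Here $F^0=F^-$ and $\mathcal H=P$, so the data do not depend on $\psi,J$. Suppose such stationary points exist along a sequence $\delta\to0$, and pass to a convergent subsequence.

The multipliers $\mu$ are bounded. Otherwise (a) and (c) give a unit vector $\bar\mu$ with $\nabla H^\top\bar\mu=0$, where $\bar\mu_i=0$ unless $H_i=\frac12$. But $H_1,H_2$ depend on disjoint sets of variables. If $H_i=\frac12$, one of its two summands in (7) lies in $(0,1)$, so $\nabla H_i\ne0$. This is a contradiction.

In the limit we therefore have $\nabla_xF=\nabla H^\top\mu$, and (b), (c) hold with $\delta=0$. Write $\ell_1=\zeta$ and $\ell_2=s$. Then $H_i$ is nondecreasing in $\ell_i$ and $m_i$. The bracket in $F^-$ contributes less than $0.1$ to $|\partial_{y_i}F|$.

If $y_i=1$, then $B=0$ and (b) gives $\mu_i\le0$. The equations for $m_i$ and $\ell_i$ give $m_i\le0$ and $\ell_i\le-2$. When $i=1$, the equation for $w'$ also gives $w'=0$. Thus $H_i=0$, contrary to (c).

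If $y_i=-1$, then $\mu_i\ge0$. Hence $\ell_i\ge14$ and $H_i\ge1$, again contrary to (c).

So $|y_i|<1$ and $H_i=\frac12$ for both $i$. The equation $\partial_{y_i}F=0$ implies $|y_i|\le0.05$, since the contribution of $B$ is a nonnegative multiple of $y_i$. From $H_i=\frac12$ we get $\ell_i<1$. Hence $\partial_{\ell_i}F<0$ and $\mu_i<0$.

Now $\partial_{m_i}F$ is a positive multiple of $m_i$ and equals $\kappa'(m_i-1)\mu_i$. This forces $m_i=0$. Therefore $B=1$ and $\partial_\tau F<0$, although $\partial_\tau H=0$. So this case is impossible for small $\delta$.

(2) *$-2\le\tau\le-1$.* Here $\partial_\tau H=0$, so (a) contradicts (10).

(3) *$\tau\ge-1$ and $B=0$.* By (a),

$$2(m_i-3)=\kappa'(m_i-1)\mu_i+O(\delta).$$

If $m_i<2$, then $\mu_i<0$. If $m_i\ge2$, then $H_i\ge1$, and (c) gives $|\mu_i|\le C\delta\|\mu\|$. On the other hand $\partial_{y_i}F=-1$, so (b) gives $\mu_i\ge-C\delta\|\mu\|$. Together these inequalities force $\mu=0$. Again (a) contradicts (10).

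(4) *$\tau\ge-1$ and $B>0$.* Now $\mathcal H=v$. If $\tau\le2$, then (a) and Lemma 3.2(ii) give $|\partial_\tau F|\le C_1L_0+1<L_1$, contrary to (10). Hence Lemma 3.2(iii) applies.

Since $\zeta<1$, we have $\partial_\zeta H^\top\mu=2(\zeta-2)+O(\delta)<0$. It follows that $\partial_\tau H^\top\mu\le0$. By (10) the point is inner, and

$$-\partial_\tau H^\top\mu\in[0.98L_2,\ 1.02L_2].$$

The $\xi$-components of (a) read

$$L_2\nabla q=(-\partial_\tau H^\top\mu)\nabla\psi+O(\delta).$$

Solving for $\nabla\psi$ and using $\|\nabla q\|\le1$ proves the first assertion. The last inequality in Lemma 3.2(iii) proves the second. ∎

## §4 Hard examples and lower bounds

We fix a sufficiently small $\delta$ for which Theorem 3.1 holds, and take $\sigma_0$ from Lemma 2.1. The objective $F$ is always (9).

Choose a smooth $R:\mathbf R\to[0,15]$ that is supported in $[-1,4]$, is nondecreasing on $(-\infty,3]$, and equals $3(t+1)$ on $[-\frac12,3]$. Let $\gamma:\mathbf R\to[0,\frac18]$ be smooth, zero on $(-\infty,1]$ and constant on $[3,\infty)$, with $|\gamma'|\le\frac18$. For $0<\theta\le0.01$ put $q_\theta(\xi)=\frac\theta2q(2\xi/\theta)$ and

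$$\psi(\xi)=3+q(\xi)-q_\theta(\xi)+R(\xi_1)\,\beta\Big(\frac{\xi_2-\gamma(\xi_1)}\theta\Big). \tag{11}$$

This function is admissible. Its last term is a narrow ridge along the graph of $\gamma$.

**Lemma 4.1** If $\|\nabla\psi(\xi)-\nabla q(\xi)\|\le\frac1{10}$, then $\xi_1>3$ and $|\xi_2-\gamma(3)|<\theta$.

**Proof** Put $\Psi=\psi-q$. Recall that $q_\theta=\|\xi\|$ for $\|\xi\|\ge\theta/2$. If $|\xi_2-\gamma(\xi_1)|\ge\theta$, then $\|\nabla\Psi\|=1$. So $|\xi_2-\gamma(\xi_1)|<\theta$. If $\xi_1\le-\frac12$, then $\partial_1\Psi\ge-\xi_1/\|\xi\|>\frac12$, which is also impossible.

Suppose $-\frac12\le\xi_1\le3$, and evaluate $\beta,\beta'$ at the argument in (11). The bound on $\partial_2\Psi$ gives $R|\beta'|/\theta\le1.1$, so $\min\{\beta,1-\beta\}\le\theta$. For $\mathcal D=\partial_1+\gamma'\partial_2$ we have

$$\mathcal D\Psi=3\beta-\mathcal Dq_\theta,\qquad |\mathcal D\Psi|\le0.11,\qquad|\mathcal Dq_\theta|\le1.01 .$$

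Hence $\beta\le\theta$ and $|\mathcal Dq_\theta|<0.2$. In particular $\|\xi\|>\theta/2$.

If $\xi_1\ge1$, then $\mathcal Dq_\theta=(\xi_1+\gamma'\xi_2)/\|\xi\|>0.8$, a contradiction. If $\xi_1\le1$, then $\gamma=\gamma'=0$, so $|\xi_2|/\|\xi\|>0.9$. The two terms of $\partial_2\Psi=-\xi_2/\|\xi\|+R\beta'/\theta$ do not have opposite signs. Thus $|\partial_2\Psi|>0.9$, again a contradiction. ∎

**Theorem 4.1** Let $T\ge1$ and $0<\sigma\le\sigma_0$. For every local algorithm making at most $T$ calls, there is $H\in C^\infty$ with $\|H\|_{C^k}\le\Lambda$ for which the following holds. Under a Gaussian perturbation of level $\sigma$, the output lies within distance $p/128$ of the $x$-component of a $\delta$-weakly stationary point of $(\mathrm{BP}_H)$ with probability at most $p$. The objects $F,\Lambda,\delta,\sigma_0$ do not depend on $T$.

**Proof** Let $n=2T$, and let $\omega_1,\dots,\omega_{n+1}$ be independent and uniform on $[0,1]$. In (11) take

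$$\gamma(t)=\frac1{16n}\sum_{i=1}^n\omega_i\,\kappa\big(n(t-1)-i+1\big)+\frac{\omega_{n+1}}{16}\kappa(t-2).$$

Choose $\theta$ with $32(nT+1)\theta\le p/4$. Then choose one $J$ such that $\|H\|_{C^k}\le\Lambda$ for all $\omega$. The germ of $H$ at $x$ depends on $\omega$ only through the germ of $\psi$ at $\xi$.

Put $t_i=1+i/n$ and consider a modified oracle. At the $j$th call it answers truthfully if $\xi_1\le t_{2j-1}$. Otherwise it answers as though the ridge were absent. Its first $j$ answers involve only $\omega_1,\dots,\omega_{2j}$.

The $j$th answer can be false only if $\xi_1>t_{2j-1}$ and $|\xi_2-\gamma(\xi_1)|\le\theta$. In that range $\gamma(\xi_1)$ contains the summand $\omega_{2j-1}/(16n)$, which is independent of the query and of the other summands. The probability of a false answer is therefore at most $32n\theta$. Hence the true and modified runs differ with probability at most $32nT\theta$.

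The modified output is independent of $\omega_{n+1}$. Its $\xi_2$-coordinate is within $p/128+\theta$ of $\gamma(3)$ with probability at most $p/4+32\theta$.

By Lemma 2.1, Theorem 3.1 and Lemma 4.1, the success probability averaged over $\omega$ is at most

$$p/2+32nT\theta+p/4+32\theta\le p .$$

Some $\omega$ has success probability no larger than this average. ∎

The next result concerns the relaxation in [1], even when it is solved exactly. Points of $(\mathrm P^\varepsilon)$ are taken in the domain $g<0$ of the barrier.

**Theorem 4.2** For every $\varepsilon_0>0$ there is $H\in C^\infty$ with $\|H\|_{C^k}\le\Lambda$ such that, under a Gaussian perturbation of any level $\sigma\in(0,\sigma_0]$, the following hold with probability at least $1-p$.

(i) Weakly stationary points exist, and all their multipliers satisfy $\|\mu\|\ge1/\varepsilon_0$.

(ii) For all $\varepsilon\ge\varepsilon_0$ and $r\ge0$, every KKT point of $(\mathrm P^\varepsilon)$ is at distance at least $2$ from every weakly stationary point.

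**Proof** Use (11) with $\gamma=0$ and $\theta=0.01$, and work on the event of Lemma 2.1. For large $J$, (i) follows from Proposition 2.1 and Theorem 3.1. By Lemma 4.1, every weakly stationary point has $\xi_1>3$.

At a KKT point of $(\mathrm P^\varepsilon)$ with multipliers $\mu,\eta^G$, put $\eta_j=\varepsilon\nabla_yg_j^\top\mu/g_j^2$. The KKT equations become

$$\nabla_xF-\nabla H^\top\mu+\nabla_xg^\top\eta+\nabla_xG^\top\eta^G=O(\delta), \tag{12}$$

$$\nabla^2_{yy}f_\varepsilon\,\mu=\nabla_yg^\top\eta+\varepsilon r\mu=a,\qquad \|a\|\le C(1+\delta\|\eta^G\|). \tag{13}$$

Since $|g_j|\le3$, we have $\nabla_{yy}^2f_\varepsilon\succeq\varepsilon(\frac19+r)I$. Hence $\varepsilon(1+r)\|\mu\|\le C\|a\|$.

In each pair of opposite lower level constraints, one has $|g_j|\ge\frac12$, and so $|\eta_j|\le C\|a\|$. The other two have nearly orthonormal $y$-gradients. Thus (13) gives $\|\eta\|\le C\|a\|$.

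As in Lemma 3.3, the components of (12) corresponding to active upper level constraints now give $\eta^G=O(1)$. Consequently $\eta=O(1)$, $\|\mu\|\le C/\varepsilon_0$, and no constraint on $\xi$ is active. Therefore

$$L_2\nabla q=\nabla_\xi H^\top\mu+O(\delta).$$

Since $\|\nabla_\xi H\|\le16b^{-J}\sup\|\nabla\psi\|$, a sufficiently large $J$ gives $\|\nabla q\|<1$. This means $\|\xi\|<1$, and (ii) follows. ∎

Finally, we let the construction continue to infinite depth.

**Theorem 4.3** There is $H\in C^k$ with $\|H\|_{C^k}\le\Lambda$ such that, under a Gaussian perturbation of any level $\sigma\in(0,\sigma_0]$, the following holds with probability at least $1-p$. The program $(\mathrm{BP}_H)$ has a global minimizer but no weakly stationary point. In particular, MPEC-LICQ fails at every local minimizer.

**Proof** Replace (5) by $\mathcal H^J=P$ and let $J\to\infty$. The estimate in the proof of Lemma 3.2 gives convergence in $C^k$. The limit satisfies (8) at every depth, is independent of $\tau$ for $\tau\ge1$, and satisfies Lemma 3.2(ii) for $\tau<1$.

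Work on the event of Lemma 2.1. The proof of Lemma 3.3 is unchanged, except that the constraint $\tau\le30$ may be active when $B>0$. The proof of Theorem 3.1 then excludes every weakly stationary point except those with $B>0$ and $\tau\ge1$.

At such a point $\mathcal H=v$. By (8), $w$ lies in the cubes of all depths selected by the digits of $v$. It is therefore a single point $w(v)$. The $J$th approximation to $\mathcal H$ has gradient $O((b\lambda)^{-J})$ there, so $\nabla H=0$.

No lower level constraint is active. The $w$-components of the stationarity equation thus read

$$2w(v)+a_F+\eta^Ga_G=0 .$$

Here $\eta^G$ is a scalar, and $a_F,a_G\in\mathbf R^d$ are the coefficients of $w$ added to $F$ and to the constraint $\tau\le30$. Given $v$ and $a_G$, this confines the independent Gaussian vector $a_F$ to a line or a point. Since $d\ge2$, it has probability zero.

A global minimizer exists by Proposition 2.1(i). Any local minimizer satisfying MPEC-LICQ would be weakly stationary, which proves the last assertion. ∎

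**Remark** Theorem 4.3 is consistent with the genericity theory of [4], since Sard's theorem requires smoothness that grows with the dimension. It shows that no fixed order of differentiability, including the order two assumed in [1], can replace that requirement, even if MPEC-LICQ is needed at only one local minimizer.

## §5 Conclusion

We have studied whether random affine perturbations make the convergence theory of bilevel programs with a convex lower level quantitative. When only finitely many derivatives are bounded, they do not. In dimension $2k+7$, no bound in terms of the $C^k$ norm, the Slater margin and the noise level controls the number of local oracle calls needed to approach a weakly stationary point. The same is true of the required barrier parameter and of the size of the multipliers.

The construction uses the fact that the second derivatives of $f$ are not perturbed. It gives no lower bound when random mixed terms $y^\top Mx$ are added, or when the lower level has a fixed modulus of strong convexity.

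## References

[1] Du Mengqi, Xu Mengwei, Duan Qingsong. A relaxed sequence quadratic programming method for solving bilevel programming problems (in Chinese)[J]. Applied Mathematics: A Journal of Chinese Universities, 2024, 39(2): 182-198.

[2] Borges P, Sagastizábal C, Solodov M. A regularized smoothing method for fully parameterized convex problems with applications to convex and nonconvex two-stage stochastic programming[J]. Mathematical Programming, 2021, 189: 117-149.

[3] Bai Xiaoning, Zeng Shangzhi, Zhang Jin. Limiting stationarity of regularized gap-function reformulations for bilevel optimization with unbounded multipliers. arXiv:2607.17772, 2026.

[4] Scholtes S, Stöhr M. How stringent is the linear independence assumption for mathematical programs with complementarity constraints?[J]. Mathematics of Operations Research, 2001, 26(4): 851-863.

[5] Allende G B, Still G. Solving bilevel programs with the KKT-approach[J]. Mathematical Programming, 2013, 138: 309-332.

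[6] Spielman D A, Teng Shanghua. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time[J]. Journal of the ACM, 2004, 51(3): 385-463.

[7] Cortild D, Cartis C. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.

[8] Prokopyev O A, Ralphs T K. On the complexity of finding locally optimal solutions in bilevel linear optimization[J]. Operations Research, doi:10.1287/opre.2024.1411.

[9] Chen Lesi, Xu Jing, Zhang Jingzhao. On finding small hyper-gradients in bilevel optimization: hardness results and improved analysis. arXiv:2301.00712.

[10] Bolte J, Le Q T, Pauwels E, Vaiter S. Geometric and computational hardness of bilevel programming. arXiv:2407.12372.

[11] Kornowski G, Shamir O. Oracle complexity in nonsmooth nonconvex optimization[J]. Journal of Machine Learning Research, 2022, 23(314): 1-44.

[12] Lu Zhaosong, Mei Sanyou. First-order penalty methods for bilevel optimization[J]. SIAM Journal on Optimization, 2024, 34(2): 1937-1969.

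[13] Whitney H. A function not constant on a connected set of critical points[J]. Duke Mathematical Journal, 1935, 1(4): 514-517.

[14] Kaufman R. A singular map of a cube onto a square[J]. Journal of Differential Geometry, 1979, 14(4): 593-594.

[15] Vavasis S A. Black-box complexity of local minimization[J]. SIAM Journal on Optimization, 1993, 3(1): 60-80.

[16] Scheel H, Scholtes S. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity[J]. Mathematics of Operations Research, 2000, 25(1): 1-22.
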